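\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}

\title{Dimensionality determination with few residual degrees of freedom:
an adjusted double ridge ratio criterion and its minimax optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Eigenvalue criteria for the structural dimension of a regression are usually
justified through a consistent estimate of the target matrix, which requires
the number $p$ of covariates to be much smaller than the sample size $n$. For
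the thresholding double ridge ratio criterion of Zhu, Wang and Zhu (2016), the
proved range is $p=O(n^\alpha)$ with $\alpha<1$ and a fixed structural
dimension. We apply the criterion to eigenvalues that are adjusted for the
residual degrees of freedom. Suppose that the uninformative part of the
covariates is independent of the informative part and the response, its
distribution and the covariance matrix being arbitrary and unknown. The
adjusted criterion is then consistent as soon as $n-p\to\infty$. The structural
dimension may diverge, and the smallest nonzero eigenvalue only has to be of
larger order than $[p/\{n(n-p)\}]^{1/2}$. No method can weaken the requirement
on $n-p$ or on the eigenvalue. When the uninformative part is normal, we also
find the exact exponent of the minimax probability of a wrong decision. For
local alternative models we obtain the boundary of identifiability and correct
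an earlier ridge condition.

\section{Introduction}

This paper is motivated by a question in sufficient dimension reduction: how
many covariates, and how weak a signal, can be tolerated when the dimension of
a model is determined with no knowledge of the covariance matrix?

Consider a response $Y$ and covariates $X\in\mathbb R^p$. Sufficient dimension
reduction (Li, 1991; Cook, 1998) looks for a $p\times q$ matrix $B$, with $q$
as small as possible, such that $Y$ and $X$ are independent given $B^\top X$.
The number $q$ is the structural dimension. Inverse regression methods express
it as the rank of a target matrix $M$, whose eigenvalues are
$\lambda_1\ge\dots\ge\lambda_q>0=\lambda_{q+1}=\cdots$.

Three lines of work bear on the question. The first starts from a consistent
estimate of $M$. It includes sequential tests (Li, 1991; Nordhausen et al.,
2022), information criteria (Zhu et al., 2006), and the ladle and augmentation
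estimates (Luo and Li, 2016, 2021). It also includes the thresholding double
ridge ratio criterion (TDRR) of Zhu, Wang and Zhu (2016), hereafter ZWZ, which
was published as Zhu et al.\ (2020). All our references to ZWZ are to the 2016
version. Their Theorems~3.1 and~3.2 give consistency for a fixed $q$ and
$p=O(n^\alpha)$ with $\alpha<1$, provided that $M$ is estimated at the rate
$\sqrt{p/n}$. The proofs treat $\lambda_q$ as a constant, and the ridges must
dominate that rate. This route ends at $p=o(n)$, beyond which sliced inverse
regression itself is inconsistent (Lin et al., 2018a).

The second line lets $p$ be proportional to $n$. Fujikoshi and Sakurai (2016)
studied information criteria for the rank in the multivariate linear model when
$p/n\to c\in[0,1)$. Zheng and Zhu (2021) and Zeng and Zhu (2022) developed
ridge ratios for canonical correlations and spiked models, where the
eigenvalues above a phase transition are counted.

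The third line concerns weak signals, which are common because $\lambda_q$
tends to decay quickly with $q$ (Huang et al., 2023). The closest result is
that of Lin et al.\ (2018b). For testing $q=0$ against $q=1$ without sparsity,
they obtained the boundary $\sqrt p/n$ when $p=o(n)$ and $X$ is normal with a
sparse, well-conditioned covariance matrix. In linear regression, an arbitrary
unknown covariance matrix is known to be an obstruction when $p$ is much larger
than $n$ (Verzelen and Gassiat, 2018).

We know of no result on the structural dimension that covers $p/n\to1$ or that
gives the best possible error probability. We supply both for the target matrix
of discretization-expectation estimation, which ZWZ use in their local theory
and most of their regression examples. Throughout,
\begin{equation}\label{rho}
\nu=n-p-1,\qquad
\rho_n=\Big\{\frac{p}{(n-1)\nu}\Big\}^{1/2}
=\Big(\frac1\nu-\frac1{n-1}\Big)^{1/2},
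\end{equation}
with the convention $\nu=\rho_n=1$ when $p\ge n-1$. We write $a_n\ll b_n$ for
$a_n=o(b_n)$. The results are as follows.
\begin{enumerate}
\item If the uninformative part of $X$ is independent of the informative part
and $Y$, an adjusted TDRR is consistent whenever $\lambda_q\gg\rho_n+q/\nu$.
For fixed $q$ and $\lambda_q$ this only asks that $n-p\to\infty$. The
uninformative part needs no moments.
\item Without the independence, and under a fourth moment condition only,
$\lambda_q\gg p/n$ is enough.
\item No estimate is uniformly consistent when $\lambda_q=O(\rho_n)$. Hence
$n-p\to\infty$ is necessary, and the boundary $\sqrt p/n$ has to be multiplied
by $\{n/(n-p)\}^{1/2}$ when the covariance matrix is unrestricted.
\item Let the uninformative part be normal and let $\lambda_q\ge\lambda$, where
$\rho_n\ll\lambda\ll p/\nu$. The minimax error probability is
$\exp[-\{1+o(1)\}\mathcal I(\pi^2\lambda)/\rho_n^2]$ for an explicit function
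$\mathcal I$, and the adjusted eigenvalues attain it.
\item For local models with a departure of size $C_n$, the boundary is
$C_n\asymp\rho_n^{1/2}$.
\end{enumerate}

Section~2 reviews the target matrix. Section~3 constructs the criterion and
states its properties, first in general and then for local models. Section~4
gives the lower bounds and the error exponent. Section~5 discusses what remains
open, and the appendix contains the proofs.

\section{A Brief Review on Discretization-Expectation Estimation}

\subsection{The Target Matrix}

Let $F$ be the distribution function of $Y$ and $\Sigma$ the covariance matrix
of $X$. Discretization-expectation estimation (DEE; Zhu et al., 2010), in the
form used by ZWZ, has the target
\[
M=\Sigma^{-1}\int m(t)m(t)^\top dF(t),\qquad
m(t)=E\{(X-EX)I(Y\le t)\}.
\]
We write $q$ for the rank of $M$. It is the structural dimension under the
usual linearity and coverage conditions. We allow $q=0$ and set
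$\lambda_0=\infty$.

Call a random vector $U$ standardized if it has mean zero and identity
covariance matrix. For such a vector put $m_U(t)=E\{UI(Y\le t)\}$ and
$M_U=\int m_Um_U^\top dF$. Bessel's inequality gives
\begin{equation}\label{bessel}
|m_U(t)|^2\le1/4,\qquad \tr M_U\le1/4 .
\end{equation}
Here $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ and
$\|\cdot\|_F$ are the operator and Frobenius norms, and $\lambda_j(\cdot)$ and
$\sigma_j(\cdot)$ are the $j$th largest eigenvalue and singular value.

\subsection{A Residual Form of the Estimate}

Let $(X_i,Y_i)$, $1\le i\le n$, be an i.i.d.\ sample. Bold letters denote data
matrices with one row per observation. Let $F_n$ be the empirical distribution
function of the responses, and define the $n\times n$ matrices
\[
J=I_n-\one\one^\top/n,\qquad
\Phi=\big(n^{-1}\{I(Y_i\le Y_l)-F_n(Y_l)\}\big)_{i,l}.
\]
Then $J\Phi=\Phi$, $\|\Phi\|_F^2\le1/4$, and every row of $\Phi$ has squared
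norm at most $1/n$. Let $R$ be the projection onto the orthogonal complement of
the columns of $(\one,\bX)$. The usual sample version of $M$ has the same
nonzero eigenvalues as $\Phi^\top(J-R)\Phi$. Denote the eigenvalues of the
latter by $\hat\lambda_j$.

When the responses have no ties, sorting them turns $n^2\Phi^\top\Phi$ into
$(\min(j,l)-jl/n)_{j,l}$. Apart from a zero last row and column, this is the
inverse of the second difference matrix. Hence the nonzero eigenvalues of
$\Phi^\top\Phi$ are
\begin{equation}\label{omega}
\omega_j=\Big(2n\sin\frac{\pi j}{2n}\Big)^{-2}\le\frac1{4j^2},\quad
1\le j<n,\qquad\text{and}\qquad \omega_1\to\pi^{-2}.
\end{equation}

\section{Adjusted Thresholding Double Ridge Ratio Estimation}

\subsection{The Adjustment and Criterion Construction}

In this section $n\ge4$ and $p\le n-2$. Suppose for a moment that $X$ is
independent of $Y$ and that $(\one,\bX)$ has full rank. Given the responses,
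$\Phi^\top(J-R)\Phi$ has mean $p\,\Phi^\top\Phi/(n-1)$, whose leading
eigenvalues are close to $p/(n\pi^2j^2)$. Pure noise therefore produces a
decaying spectrum of order $p/n$, which centering or differencing the
eigenvalues cannot flatten. We correct the matrix instead.

{\it Adjusted eigenvalues:} Let $\hat\nu=\tr R$, so that $\hat\nu\ge\nu$, and
define
\begin{equation}\label{Kn}
K_n=\Phi^\top\Big(J-\frac{n-1}{\hat\nu}R\Big)\Phi,\qquad
\tilde\lambda_j=\max\{\lambda_j(K_n),0\}.
\end{equation}
This is the classical adjustment of the coefficient of determination, applied
to all the binary responses $I(Y\le t)$ at once. It is invariant under
nonsingular affine transformations of $X$. By Weyl's inequality,
\begin{equation}\label{close}
0\le\hat\lambda_j-\tilde\lambda_j\le p/(4\nu).
\end{equation}

{\it Adjusted criterion:} The two rounds of ridge ratios and the thresholding
are those of ZWZ. Fix $0<\tau<1$ and take ridges $c_{1n}>0$ and
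$0<c_{2n}\le1$. Put $s_j=\tilde\lambda_j/(1+\tilde\lambda_j)$ and
\begin{equation}\label{crit}
s_j^*=\frac{s_j^2+c_{1n}}{s_{j+1}^2+c_{1n}}-1,\qquad
\tilde q=\max\Big\{1\le j\le p:\
\frac{s^*_{j+1}+c_{2n}}{s^*_j+c_{2n}}\le\tau\Big\},
\end{equation}
where the maximum of the empty set is $0$. The ridges enter the theory through
\[
c_n=(c_{1n}c_{2n})^{1/2}.
\]

We use one of the following two conditions, in which $L\ge3$ is a constant.
\begin{enumerate}
\item[C1.] For some unknown vector $\mu$ and nonsingular matrix $\Gamma$, we
have $\Gamma(X-\mu)=(U^\top,W^\top)^\top$, where $U\in\mathbb R^q$ and $W$ is
independent of $(U,Y)$. The vector $U$ is standardized, $E|U|^4\le Lq^2$, and
$M_U$ is nonsingular.
\item[C2.] $\Sigma$ is nonsingular, and $Z=\Sigma^{-1/2}(X-EX)$ satisfies
$E(u^\top Z)^4\le L$ for all unit vectors $u$.
\end{enumerate}
The independence structure in C1 is the one used by Nordhausen et al.\ (2022)
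for fixed $p$. Subject to coverage, it holds for normal covariates with any
link function and for the normal inverse regression models of Cook (2007). The
law of $W$ is unrestricted. When $\Sigma$ exists and is nonsingular, the
eigenvalues of $M_U$ are $\lambda_1,\dots,\lambda_q$. Otherwise we take them as
the definition.

\begin{theorem}\label{main}
Let the law of $(X,Y)$, including $p$ and $q$, be allowed to depend on $n$.
\begin{itemize}
\item[(I)] Under Condition~C1 there is a constant $C$, depending only on $L$
and $\tau$, such that $\lambda_q\ge Cc_n$ implies
\[
P(\tilde q\ne q)\le C\Big(\frac{\rho_n^2}{c_n^2}+\frac{q}{\nu\lambda_q}\Big).
\]
\item[(II)] Under Condition~C2, if $p/n\to0$ and $p/n\ll c_n\ll\lambda_q$, then
$P(\tilde q=q)\to1$.
\end{itemize}
\end{theorem}

Since $p+\nu=n-1$, we have
\begin{equation}\label{nurho}
\nu\rho_n\ge\{\min(p,\nu)/2\}^{1/2}.
\end{equation}
Thus, for $q=O\{\min(p,\nu)^{1/2}\}$, Part~(I) gives consistency whenever
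$\rho_n\ll c_n\ll\lambda_q$. For example, the ridges
$c_{1n}=c_{2n}=\rho_n\log(e/\rho_n)$ depend only on $(n,p)$, and they work for
every fixed $q$ and $\lambda_q$ however slowly $n-p$ diverges. By comparison,
Theorem~3.2 of ZWZ requires $\sqrt{p/n}\ll c_n\to0$. By (\ref{close}) the
adjustment is negligible for such ridges, so nothing is lost in their setting.

\subsection{Estimating $q$ in Local Models with Divergent Dimension}

Write the local alternatives of ZWZ in standardized coordinates
$U=(U_{(1)}^\top,U_{(2)}^\top)^\top\in\mathbb R^q$, where
$U_{(1)}\in\mathbb R^{q_1}$ and $1\le q_1<q$:
\begin{equation}\label{local}
Y_n=G(U_{(1)})+C_ng(U)+\varsigma_n\varepsilon,\qquad
0<C_n\to0,\quad\varsigma_n\to1 .
\end{equation}
The limiting model has dimension $q_1$. The factor $\varsigma_n$ allows for an
unknown error scale.

\begin{theorem}\label{thlocal}
Assume (\ref{local}) and Condition~C3 in the appendix, with any $p\le n-2$.
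Then $\lambda_j\asymp C_n^2$ for $q_1<j\le q$, and the following hold.
\begin{itemize}
\item[(I)] If $\rho_n\ll c_n\ll C_n^2$, then $P(\tilde q=q)\to1$.
\item[(II)] If $\rho_n+C_n^2\ll c_n\to0$, then $P(\tilde q=q_1)\to1$.
\end{itemize}
For fixed $p\ge q+2$, both statements also hold for the unadjusted TDRR.
\end{theorem}

An example that satisfies C3 is
\begin{equation}\label{example}
Y_n=e^{U_1}+C_nU_2+(1-C_n^2)^{1/2}\varepsilon,\qquad
X\text{ normal},\quad\varepsilon\sim N(0,1).
\end{equation}
Theorem~3.3(II) of ZWZ states that, for fixed $p$, TDRR tends to $q$ under
ridge conditions that include $c_{1n}c_{2n}/C_n^4\to\infty$. Those ridges fall
under Part~(II) above, so the limit is $q_1$. The appendix checks that
(\ref{example}) meets their regularity conditions, and it is therefore a
counterexample. The reason is that the first-order perturbation of $M$ is
indefinite, and the new eigenvalues have order $C_n^2$ rather than $C_n$.
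Part~(I) gives ridges that work. It confirms the boundary $n^{-1/2}$ announced
by ZWZ for fixed $p$ and extends it to $\rho_n^{1/2}$.

\section{Minimax Optimality in Dimensionality Determination}

\subsection{The Signal Threshold}

Now let $p$ be arbitrary. For $\lambda>0$, which may depend on $n$, let
$\mathcal P_k(\lambda)$ be the set of laws that satisfy C1 with $q=k$ and
$\lambda_q\ge\lambda$. Infima over $\check q$ extend over all estimates.

\begin{theorem}\label{lower}
\begin{itemize}
\item[(I)] Let $1\le k\le(p+1)/2$, $k=O(\nu)$ and
$\limsup\pi^2k^2\lambda<1$. If $\lambda=O(\rho_n)$, then
\[
\liminf_{n\to\infty}\ \inf_{\check q}\
\sup_{P\in\mathcal P_{k-1}(\lambda)\cup\mathcal P_k(\lambda)}
P(\check q\ne q)>0 .
\]
\item[(II)] Let $p\ge2$, $0<r_n\to0$ and $r_n^2=O(\rho_n)$. The same conclusion
holds when the supremum is over the models (\ref{example}) with
$C_n\in\{0\}\cup[r_n,2r_n]$, the covariance matrix and the indices being
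unknown.
\end{itemize}
\end{theorem}

\begin{corollary}\label{iff}
Let $1\le k=O\{\min(p,\nu)^{1/2}\}$ and $\limsup\pi^2\lambda<1$. An estimate of
$q$ that is uniformly consistent over $\bigcup_{j\le k}\mathcal P_j(\lambda)$
exists if and only if $\lambda/\rho_n\to\infty$. In that case $\tilde q$ with
$c_{1n}=c_{2n}=(\lambda\rho_n)^{1/2}$ is such an estimate. For fixed $\lambda$,
the condition is $n-p\to\infty$.
\end{corollary}

The rate $\rho_n$ is also the scale at which Hotelling's test gains power for a
single known score of $Y$; see Giri et al.\ (1963) and \v{S}alaevski\u{\i}
(1971) for the minimax property of that test. So the unknown link, the other
informative directions and the unknown law of $W$ cost nothing in rate. Our
lower bounds use the priors with which Kiefer and Schwartz (1965) proved the
admissibility of that test.

\subsection{The Exact Error Exponent}

Above the threshold, one can ask how fast the error probability can vanish. Let
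$\mathcal G_k(\lambda)$ consist of the laws in $\mathcal P_k(\lambda)$ that
satisfy Condition~C4 in the appendix: $W$ is normal, $U$ is sub-Gaussian and
$F$ is continuous. For $y>0$ and $0<\theta<1$ put
\[
h(y)=\frac{y-1-\log y}2,\qquad
y_\theta=-\frac{(1-\theta)\log(1-\theta)}{\theta},\qquad
\mathcal I(\theta)=h(y_\theta).
\]
The point $y_\theta$ solves $h(y)=h\{y/(1-\theta)\}$, and $\mathcal I(\theta)$
is the Chernoff information between $N(0,1)$ and $N(0,1-\theta)$. With
$\theta=\pi^2\lambda$, define
\begin{equation}\label{qbar}
t_n=(1-y_\theta)/\pi^2,\qquad \bar q=\#\{j:\tilde\lambda_j>t_n\}.
\end{equation}
By Lemma~\ref{det} below, $\bar q$ is the output of (\ref{crit}) when the
eigenvalues not exceeding $t_n$ are first set to zero and
$c_n\le\tau^{3/2}t_n/2$.

\begin{theorem}\label{exponent}
Fix $k\ge1$ and $L\ge k+2$. Suppose that $\rho_n\ll\lambda\ll p/\nu$ and
$\limsup\pi^2k^2\lambda<1$. Then both
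\[
\inf_{\check q}\ \sup_{P\in\mathcal G_{k-1}(\lambda)\cup\mathcal G_k(\lambda)}
P(\check q\ne q)
\qquad\text{and}\qquad
\max_{0\le j\le k}\ \sup_{P\in\mathcal G_j(\lambda)}P(\bar q\ne q)
\]
are equal to $\exp[-\{1+o(1)\}\,\mathcal I(\pi^2\lambda)/\rho_n^2]$.
\end{theorem}

Two cases are worth displaying. If $\lambda\to0$, then $t_n\sim\lambda/2$ and
the exponent is
\[
\frac{\pi^4}{16}\cdot\frac{n(n-p)}{p}\,\lambda^2 .
\]
If $p/n\to1$, a fixed $\lambda$ is allowed, and the exponent is
$(n-p)\,\mathcal I(\pi^2\lambda)$. In that case the effective sample size is
the number of residual degrees of freedom.

\section{Concluding Remarks}

With an unknown covariance matrix, dimensionality determination is limited by
$n-p$. It remains possible well after the target matrix has ceased to be
consistently estimated by its sample version, and one adjustment of the DEE
eigenvalues reaches the limit.

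Several questions remain. The sharp results rest on C1. For other designs,
including non-normal elliptical ones, we have only the threshold $p/n$ of
Theorem~\ref{main}(II). We do not know whether the term $q/\nu$ is needed when
$q\gg\min(p,\nu)^{1/2}$. The cut-off in (\ref{qbar}) uses the signal bound
$\lambda$, and Theorem~\ref{exponent} does not cover $\lambda$ of order $p/\nu$
or larger. Finally, we have not treated the factor models of ZWZ or the
numerical choice of the ridges.

\section{Appendix: Proofs}

\subsection{Regularity Conditions}

Theorem~\ref{thlocal} uses the following condition.
\begin{itemize}
\item[C3.] $X$ is a nonsingular affine image of $(U,W)$, and $U$, $W$ and
$\varepsilon$ are independent. The functions $G$ and $g$ and the laws of $U$
and $\varepsilon$ do not depend on $n$. The vector $U$ is standardized,
$E|U|^4+Eg(U)^2<\infty$ and $E(U_{(2)}|U_{(1)})=0$. The error has distribution
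function $F_\varepsilon$ with a bounded continuous density $f$. With
$G=G(U_{(1)})$, the $q$ coordinates of
\[
m_0(t)=E\{U_{(1)}F_\varepsilon(t-G)\}\quad\text{and}\quad
\dot m(t)=-E\{U_{(2)}g(U)f(t-G)\}
\]
are linearly independent in $L^2(F_0)$, where $F_0$ is the law of
$G+\varepsilon$.
\end{itemize}
The last requirement is the local form of the coverage condition. In
(\ref{example}) we have $\dot m(t)=-Ef(t-G)$ and, by Stein's identity,
$m_0(t)=-E\{Gf(t-G)\}$. These are linearly independent, because convolution
with the normal density is injective and $G$ is not constant. Moreover
$\int m_0\dot m\,dF_0>0$. The first-order perturbation of $M_U$ is the
$2\times2$ matrix with this number off the diagonal and zeros on it. It has two
nonzero eigenvalues, which is Condition~A4 of ZWZ. Their linearity condition A3
holds by normality.

Theorem~\ref{exponent} uses the following addition to C1.
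\begin{itemize}
\item[C4.] $W\sim N(0,I_{p-q})$, $F$ is continuous, and
$E\exp(u^\top U)\le\exp(L|u|^2)$ for all $u$.
\end{itemize}

\subsection{Proofs}

The letters $C$ and $c$ denote positive constants that do not depend on $n$ or
$p$ and may change from line to line.

\begin{lemma}\label{det}
Apply (\ref{crit}) to any nonincreasing sequence $\tilde\lambda_j\in[0,1]$.
Suppose that $\tilde\lambda_{q+1}<(1/\tau-1)^{1/2}c_n$ and, if $q\ge1$, that
$\tilde\lambda_q\ge2\tau^{-3/2}c_n$. Then $\tilde q=q$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{det}.}
For $j>q$ we have $0\le s_j^*\le s_j^2/c_{1n}<(1/\tau-1)c_{2n}$. So the $j$th
ratio exceeds $\tau$, and the numerator of the $q$th ratio is below
$c_{2n}/\tau$. Next, $s_q^2\ge c_n^2/\tau^3$, $s_{q+1}^2\le c_n^2/\tau$ and,
since $c_{2n}\le1$, $s_{q+1}^2+c_{1n}\le c_{1n}/\tau$. These give
$s_q^*\ge(\tau^{-2}-1)c_{2n}$, so the $q$th ratio is at most $\tau$.
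\hfill$\Box$

\medskip
For a standardized $U\in\mathbb R^d$, let $T=n^{-1/2}\bU^\top\Phi$, and let
$T_0$ be the $d\times n$ matrix with columns $n^{-1/2}m_U(Y_l)$. If
$\hat\Sigma_U=\bU^\top J\bU/n$ is invertible and $R_U$ is the projection onto
the orthogonal complement of $(\one,\bU)$, then
\begin{equation}\label{oracle}
\Phi^\top(J-R_U)\Phi=T^\top\hat\Sigma_U^{-1}T .
\end{equation}

\begin{lemma}\label{sampling}
The bound $(E\|T-T_0\|_F^r)^{1/r}\le C(dr/n)^{1/2}$ holds for $r=2$. It holds
for all $r\ge2$ if $U$ is sub-Gaussian as in C4. If
$\lambda_d(M_U)\ge\lambda$ and $0<\epsilon<1$, then
\[
P\{\sigma_d^2(T_0)\le(1-\epsilon)\lambda\}\le d\exp(-2\epsilon^2n\lambda).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{sampling}.}
The first column of $n^{1/2}(T-T_0)$ is
\[
\frac1n\sum_{i\ge2}\{U_iI(Y_i\le Y_1)-m_U(Y_1)\}
+\frac{U_1-m_U(Y_1)}n-\bar UF_n(Y_1),
\]
where $U_i$ is the $i$th observation. Given $Y_1$, the summands are independent
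and centered. Each coordinate of the display therefore has $L^r$ norm at most
$C(r/n)^{1/2}$ in the stated cases, and Minkowski's inequality gives the moment
bound.

The matrix Chernoff inequality (Tropp, 2012) concerns a sum of independent
positive semidefinite $d\times d$ matrices of norm at most $b$, whose mean has
smallest eigenvalue $\mu$. It states that the smallest eigenvalue of the sum is
at most $(1-\epsilon)\mu$ with probability at most
$d\exp\{-\epsilon^2\mu/(2b)\}$. Apply it to $T_0T_0^\top$, with $b=1/(4n)$ by
(\ref{bessel}). \hfill$\Box$

\medskip
The next lemma is a form of the permutation variance of Mantel (1967).

\begin{lemma}\label{perm}
Let $\Delta$ be a symmetric $n\times n$ matrix with $\Delta\one=0$ and
$\tr\Delta=0$, where $n\ge4$. Let $\Pi$ be a uniformly random permutation
matrix. For vectors $a$ and $b$ orthogonal to $\one$,
\[
E(a^\top\Pi\Delta\Pi^\top b)^2\le
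C\|\Delta\|_F^2\Big(\frac1n\sum_ia_i^2b_i^2+\frac{|a|^2|b|^2}{n^2}\Big).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{perm}.}
The space of such matrices $\Delta$ is the orthogonal sum of
$\mathcal V_1=\{J\,\mathrm{diag}(z)J:z\perp\one\}$ and the subspace
$\mathcal V_2$ of matrices with zero diagonal. Under conjugation by
permutations these are the inequivalent, absolutely irreducible representations
indexed by $(n-1,1)$ and $(n-2,2)$, of dimensions $n-1$ and $n(n-3)/2$
(Diaconis, 1988). By Schur's orthogonality relations the expectation is
$\sum_{l=1}^2\|\Delta_l\|_F^2\|S_l\|_F^2/\dim\mathcal V_l$, where $\Delta_l$
and $S_l$ are the projections of $\Delta$ and $ab^\top$ onto $\mathcal V_l$.
Clearly $\|S_2\|_F\le|a||b|$. For $z\perp\one$ we have
$\|J\,\mathrm{diag}(z)J\|_F^2=(1-2/n)|z|^2$ and
$a^\top J\,\mathrm{diag}(z)Jb=\sum_iz_ia_ib_i$. Hence
$\|S_1\|_F^2\le2\sum_ia_i^2b_i^2$. \hfill$\Box$

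\begin{lemma}[D\"umbgen, 1998]\label{beta}
Let $\hat b\sim\mathrm{Beta}\{d/2,(N-d)/2\}$ and $b=d/N$. For $0<z<1$ put
\[
D(z)=b\log\frac bz+(1-b)\log\frac{1-b}{1-z}=\int_b^z\frac{t-b}{t(1-t)}\,dt .
\]
Then $P(\hat b\ge z)\le e^{-ND(z)/2}$ for $z\ge b$, and
$P(\hat b\le z)\le e^{-ND(z)/2}$ for $z\le b$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{beta}.}
Write $\hat b=\Gamma_1/(\Gamma_1+\Gamma_2)$ with independent standard gamma
variables. Apply Markov's inequality to $\exp[t\{(1-z)\Gamma_1-z\Gamma_2\}]$
with $t=(z-b)/\{z(1-z)\}$. \hfill$\Box$

\medskip
For the lower bounds, let $1\le d<n$. Let $V$ be a random vector and let
$a=a(V)$ be a continuous random variable with mean $0$ and variance $1$. For
$\gamma\ge0$ and $\eta\in\mathbb R^d$, let $P_{\gamma,\eta}$ be the law of an
i.i.d.\ sample from $(V,Z)$, where
\[
Z|V\sim N(\gamma a\Sigma_\eta\eta,\ \Sigma_\eta),\qquad
\Sigma_\eta=(I_d+\eta\eta^\top)^{-1}.
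\]
Put $u=|\eta|^2/(1+|\eta|^2)$. A nonsingular linear map turns $Z$ into
\begin{equation}\label{canon}
(\sqrt\delta\,a+\xi_1,\xi_2,\dots,\xi_d),\qquad\delta=\gamma^2u,
\end{equation}
where the $\xi_j$ are standard normal and independent of each other and of $V$.
For $s\ge0$, let $\Lambda_s$ be the prior with density proportional to
$(1+|\eta|^2)^{-n/2}e^{su}$. Under $\Lambda_s$, the variable $u$ has the law
$\beta_s$ with density proportional to
$u^{d/2-1}(1-u)^{(n-d)/2-1}e^{su}$.

\begin{lemma}[Kiefer and Schwartz, 1965]\label{KS}
Condition on $V_1,\dots,V_n$. Let $\mathbf a=(a(V_i))_{i\le n}$ and
$s=\gamma^2|\mathbf a|^2/2$. Let $\mathbb Q_0$ be the mixture of $P_{0,\eta}$
over $\Lambda_0$, and $\mathbb Q_1$ the mixture of $P_{\gamma,\eta}$ over
$\Lambda_s$. Then
\[
\frac{d\mathbb Q_1}{d\mathbb Q_0}=\frac{d\beta_s}{d\beta_0}(\hat b),\qquad
\hat b=\frac{\mathbf a^\top\bZ(\bZ^\top\bZ)^{-1}\bZ^\top\mathbf a}
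{|\mathbf a|^2},
\]
and $\hat b$ has the law $\beta_0$ under $\mathbb Q_0$ and $\beta_s$ under
$\mathbb Q_1$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{KS}.}
The conditional density of $\bZ$ is a constant times
\[
(1+|\eta|^2)^{n/2}\exp\{-\|\bZ\|_F^2/2-|\bZ\eta|^2/2
+\gamma\mathbf a^\top\bZ\eta-su\}.
\]
Its integral against $\Lambda_s$ is a Gaussian integral, proportional to
$e^{-\|\bZ\|_F^2/2}\det(\bZ^\top\bZ)^{-1/2}e^{s\hat b}$. So the likelihood
ratio is proportional to $e^{s\hat b}$. Under each $P_{0,\eta}$ the column
space of $\bZ$ is uniformly distributed, so $\hat b\sim\beta_0$. This fixes the
constant and the law under $\mathbb Q_1$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{main}.}

{\it Proof of Part (I).} We may assume that $q/\nu\le\lambda_q/4$, since
otherwise the bound is trivial. In particular $q\le\nu$. Let $R_W$ be the
projection onto the orthogonal complement of $(\one,\bW)$, and let
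$\nu_W=\tr R_W$. Then $Q=R_W-R$ is the projection onto the column space of
$R_W\bU$, and its rank $q'=\nu_W-\hat\nu$ is at most $q$. Thus
$\nu_W\le2\hat\nu$. Put
\[
\Delta=\frac{R_W}{\nu_W}-\frac J{n-1},\qquad\text{so that}\qquad
\Delta\one=0,\quad\tr\Delta=0,\quad
\|\Delta\|_F^2=\frac1{\nu_W}-\frac1{n-1}\le\rho_n^2 .
\]
Substitution in (\ref{Kn}) gives the identity
\begin{equation}\label{decomp}
K_n=\frac{n-1}{\hat\nu}\Phi^\top Q\Phi-\frac{q'}{\hat\nu}\Phi^\top\Phi
-\frac{(n-1)\nu_W}{\hat\nu}\Phi^\top\Delta\Phi .
\end{equation}

The matrix $\Delta$ is independent of $(\bU,\bY)$, and its law is invariant
under conjugation by permutations. Apply Lemma~\ref{perm} to pairs of columns
of $\Phi$ and $J\bU$, and sum. The bound on the rows of $\Phi$ and the moment
condition on $U$ yield
\begin{equation}\label{three}
E\|\Phi^\top\Delta\Phi\|_F^2\le\frac{C\rho_n^2}{n^2},\quad
E\|\bU^\top\Delta\Phi\|_F^2\le\frac{Cq\rho_n^2}n,\quad
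E\|\bU^\top\Delta\bU\|_F^2\le Cq^2\rho_n^2 .
\end{equation}
Let $e_n=2n\|\Phi^\top\Delta\Phi\|_F$. The first term of (\ref{decomp}) has
rank at most $q$, the second is negative semidefinite, and the third has norm
at most $e_n$. Therefore
\begin{equation}\label{null}
\tilde\lambda_{q+1}\le e_n,\qquad Ee_n^2\le C\rho_n^2 .
\end{equation}

For $q\ge1$, define
\[
S=\frac{\bU^\top R_W\bU}{\nu_W}
=\frac{\bU^\top J\bU}{n-1}+\bU^\top\Delta\bU,\qquad
T_1=\frac{n-1}{\sqrt n\,\nu_W}\bU^\top R_W\Phi
=T+\frac{n-1}{\sqrt n}\bU^\top\Delta\Phi .
\]
By (\ref{rho}), (\ref{three}) and Lemma~\ref{sampling},
\begin{equation}\label{ST}
E\|S-I_q\|_F^2\le Cq^2/\nu,\qquad E\|T_1-T_0\|_F^2\le Cq/\nu .
\end{equation}
When $S$ is invertible,
\begin{equation}\label{signal}
\frac{n-1}{\hat\nu}\Phi^\top Q\Phi
=\frac{n\nu_W}{(n-1)\hat\nu}\,T_1^\top S^{-1}T_1,
\end{equation}
and the scalar factor on the right lies in $[1,3]$. The three inequalities
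\[
\|S-I_q\|\le1/2,\qquad\|T_1-T_0\|\le\lambda_q^{1/2}/5,\qquad
\sigma_q^2(T_0)\ge\lambda_q/2
\]
all hold outside an event of probability at most
\[
Cq^2/\nu+Cq/(\nu\lambda_q)+qe^{-n\lambda_q/2}\le Cq/(\nu\lambda_q),
\]
where we used $q\lambda_q\le1/4$ from (\ref{bessel}). When they hold,
$\sigma_q^2(T_1)\ge\lambda_q/4$. Then (\ref{decomp}) and (\ref{signal}) give
\[
\tilde\lambda_q\ge\lambda_q/6-q/(4\nu)-e_n\ge\lambda_q/10-e_n .
\]
By (\ref{null}), $e_n<(1/\tau-1)^{1/2}c_n$ outside an event of probability at
most $C\rho_n^2/c_n^2$. Lemma~\ref{det} finishes the proof.

{\it Proof of Part (II).} By affine invariance we may take $X=Z$. Oliveira
(2013, Theorem~3.1) showed that under C2 the smallest eigenvalue of
$n^{-1}\bZ^\top\bZ$ is at least $1-7[L\{p+2\log(2/\epsilon)\}/n]^{1/2}$ with
probability at least $1-\epsilon$. As $|\bar Z|^2=O_p(p/n)$, we get
$\|\hat\Sigma_Z^{-1}\|=O_p(1)$. Use (\ref{oracle}) and Lemma~\ref{sampling}
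with $Z$ in the place of $U$. The columns of $T_0$ lie almost surely in the
range of $M_Z$, so $T_0$ has rank at most $q$. Hence
\[
\hat\lambda_{q+1}\le\|\hat\Sigma_Z^{-1}\|\,\|T-T_0\|^2=O_p(p/n).
\]
For $q\ge1$, let $U$ be the coordinates of $Z$ along the $q$ leading
eigenvectors of $M_Z$. Then $E|U|^4\le Lq^2$, so
$E\|\hat\Sigma_U-I_q\|_F^2\le Cq^2/n$. Since $R_U-R$ is positive semidefinite,
(\ref{oracle}) and Lemma~\ref{sampling} show, as in Part~(I), that
$\hat\lambda_q\ge\lambda_q/6$ outside an event of probability at most
$Cq/(n\lambda_q)\to0$. Now apply (\ref{close}) and Lemma~\ref{det}.
\hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thlocal}.}
Because $E(U_{(2)}|U_{(1)})=0$, the last $q-q_1$ coordinates of $m_U(t)$ are
\[
E\Big[U_{(2)}\Big\{F_\varepsilon\Big(\frac{t-G-C_ng}{\varsigma_n}\Big)
-F_\varepsilon\Big(\frac{t-G}{\varsigma_n}\Big)\Big\}\Big].
\]
Let $A_n=\mathrm{diag}(I_{q_1},C_nI_{q-q_1})$. By dominated convergence,
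$A_n^{-1}m_U(t)$ tends to $(m_0(t)^\top,\dot m(t)^\top)^\top$, and it is
bounded uniformly in $t$ and $n$. By Scheff\'e's lemma, the law of $Y_n$ tends
to $F_0$ in total variation. Hence $A_n^{-1}M_UA_n^{-1}$ tends to the Gram
matrix of the functions in C3, which is positive definite. It follows that C1
holds for large $n$, that $\lambda_{q_1}\asymp1$, and that
$\lambda_j\asymp C_n^2$ for $q_1<j\le q$.

Part~(I) now follows from Theorem~\ref{main}(I) and (\ref{nurho}).

In Part~(II), $\rho_n\to0$ and so $\nu\to\infty$. The last $q-q_1$ rows of
$T_0$ have norm $O(C_n)$. By Lemma~\ref{sampling} applied to $U_{(1)}$, we have
$\sigma_{q_1}(T_0)\ge c$ with probability tending to one. Then
(\ref{decomp})--(\ref{signal}) and (\ref{nurho}) give
\[
\tilde\lambda_{q_1+1}=O_p(C_n^2+\nu^{-1}+\rho_n)=o_p(c_n),\qquad
\tilde\lambda_{q_1}\ge c-o_p(1),
\]
and Lemma~\ref{det} applies with $q_1$ in the place of $q$.

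For fixed $p$, (\ref{close}) gives
$\hat\lambda_j-\tilde\lambda_j=O(\rho_n)=o(c_n)$. So the eigenvalue bounds used
in both parts also hold for the $\hat\lambda_j$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{lower}.}

{\it Proof of Part (I).} Put $\theta=\pi^2\lambda$,
$\delta_0=\theta/(1-\theta)=O(\lambda)$ and $d=\min(p-k+1,n-1)$. Let $Y$ be
uniform on $(0,1)$, and let $a_j=\sqrt2\cos(j\pi Y)$ and $a=a_1$. The
covariates consist of $Z$, of
\[
U_j=(j^2\theta)^{1/2}a_j+(1-j^2\theta)^{1/2}\xi_j',\qquad2\le j\le k,
\]
with independent standard normal $\xi'_j$, and of $p-d-k+1$ further independent
standard normal variables. The vector $V$ collects $Y$ and all covariates other
than $Z$.

Let $U_1$ be the standardized first coordinate in (\ref{canon}). The functions
$E\{a_jI(Y\le t)\}=\sqrt2\sin(j\pi t)/(j\pi)$ are orthogonal on $(0,1)$. Hence
$U=(U_1,\dots,U_k)^\top$ is standardized and has
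\[
M_U=\mathrm{diag}\Big(\frac{\delta}{\pi^2(1+\delta)},\lambda,\dots,\lambda\Big).
\]
Also $EU_j^4\le3$, so $E|U|^4\le3k^2$. Thus the model belongs to
$\mathcal P_{k-1}(\lambda)$ when $\gamma=0$, and to $\mathcal P_k(\lambda)$
when $\delta\ge\delta_0$.

Suppose that the maximal error of some $\check q$ tends to zero along a
subsequence. We may assume that $p$ is bounded or tends to infinity along it.
If $p$ is bounded, take $|\eta|=1$ and $\gamma^2=4\delta_0$, so that
$\delta=2\delta_0$. The Kullback--Leibler divergence between $P_{\gamma,\eta}$
and $P_{0,\eta}$ is $n\delta_0=O(1)$, which is a contradiction.

Let $p\to\infty$. Put $b=d/n$, $\sigma^2=b(1-b)/n$ and $\gamma^2=2\delta_0/b$.
Under $\beta_0$, $u$ has mean $b$ and variance at most $2\sigma^2$, and
$\sigma/b\le d^{-1/2}\to0$. So $\delta/\delta_0\to2$ in
$\Lambda_0$-probability, and
\begin{equation}\label{contra}
\int P_{\gamma,\eta}(\check q=k)\,d\Lambda_0\to1,\qquad
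\int P_{0,\eta}(\check q=k)\,d\Lambda_0\to0 .
\end{equation}
Work on the event $|\mathbf a|^2\le2n$, whose probability tends to one. As
$d\asymp\min(p,n)$ and $n-d=O(\nu)$, the number $s$ of Lemma~\ref{KS} satisfies
\[
s\sigma\le2\delta_0\{n(n-d)/d\}^{1/2}=O(\delta_0/\rho_n)=O(1).
\]
For $z\ge b$ we have $D(z)\ge(z-b)^2/\{2z(1-b)\}$. Lemma~\ref{beta} then gives
\[
\beta_0\{(u-b)/\sigma\ge t\}\le\exp\{-t^2/(4+4td^{-1/2})\},\qquad t>0 .
\]
So every fixed positive exponential moment of $(u-b)/\sigma$ is eventually
bounded. It is at least one by Jensen's inequality. Consequently
$\ell=d\beta_s/d\beta_0$ satisfies $\int\ell^2d\beta_0=O(1)$, and $\log\ell$ is
bounded in $\beta_0$-probability.

By Lemma~\ref{KS}, the Cauchy--Schwarz inequality and the second limit in
(\ref{contra}),
\[
\int P_{\gamma,\eta}(\check q=k\,|\,V_1,\dots,V_n)\,\ell(u)\,d\Lambda_0
=\mathbb Q_1(\check q=k)\le C\,\mathbb Q_0(\check q=k)^{1/2}\to0
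\]
in probability. As $\ell$ is bounded away from zero in probability, this
contradicts the first limit in (\ref{contra}).

{\it Proof of Part (II).} Let $U_1$ and $a$ be independent standard normal
variables, and let $Y=e^{U_1}+a$ and $d=\min(p-1,n-1)$. The covariates are
$U_1$, $Z$ and $p-d-1$ further standard normal variables. They are jointly
normal. If $U_2$ is the standardized first coordinate in (\ref{canon}), then
\[
a=C_nU_2+(1-C_n^2)^{1/2}\varepsilon,\qquad C_n^2=\delta/(1+\delta),
\]
with $\varepsilon\sim N(0,1)$ independent of $X$. This is (\ref{example}).
Repeat the preceding argument with $k=2$ and $\delta_0=r_n^2$. The limit
$\delta/\delta_0\to2$ places $C_n$ in $[r_n,2r_n]$ with prior probability
tending to one. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Corollary~\ref{iff}.}
If $\lambda/\rho_n\to\infty$, then $p\le n-2$ eventually, and
Theorem~\ref{main}(I) with (\ref{nurho}) bounds the error by
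$C\rho_n/\lambda$. Otherwise, apply Theorem~\ref{lower}(I) with $k=1$ along a
subsequence. By (\ref{rho}), $\rho_n\to0$ exactly when $n-p\to\infty$.
\hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{exponent}.}
The assumptions force $p\to\infty$ and $\nu\to\infty$. By passing to
subsequences, we may assume that $\theta=\pi^2\lambda\to\theta_0\in[0,1)$. Put
$w=\theta^2/\rho_n^2$, which tends to infinity. On $\{x:\theta_0x<1\}$ define
\[
H_0(x)=\theta_0^{-2}h(1-\theta_0x),\qquad
H_1(x)=\theta_0^{-2}h\Big(\frac{1-\theta_0x}{1-\theta_0}\Big),
\]
to be read as $x^2/4$ and $(1-x)^2/4$ when $\theta_0=0$. Both functions are
strictly convex, with minimum zero at $0$ and $1$ respectively. Direct
calculation gives
\begin{equation}\label{H}
H_1(x)=H_0(x)-\frac{x}{2(1-\theta_0)}+\text{constant},\qquad
H_1(x)=H_0\Big(-\frac{1-x}{1-\theta_0}\Big).
\end{equation}
Let $x_*=\lim(1-y_\theta)/\theta\in(0,1)$. Then $t_n/\lambda\to x_*$ and
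$H_0(x_*)=H_1(x_*)=:H_*$, and $\mathcal I(\theta)/\rho_n^2\sim wH_*$. The first
quantity in the theorem is at most the second. It therefore suffices to bound
the first from below and the second from above by $e^{-w\{H_*+o(1)\}}$.

Both bounds use one expansion. Let $N=n+O(1)$, $d=p+O(1)$, $b=d/N$ and
$\zeta=\theta(N-d)/d$. Then $\zeta\to0$, because $\lambda\ll p/\nu$.
Parametrize $z\in(0,1)$ by $x$ through
\begin{equation}\label{param}
1-z=(1-b)(1-\theta x),\qquad\text{equivalently}\qquad z=b(1+\zeta x).
\end{equation}
Locally uniformly in $x$,
\begin{equation}\label{expand}
ND(z)/2=d\,h(1+\zeta x)+(N-d)\,h(1-\theta x)=w\{H_0(x)+o(1)\}.
\end{equation}
Indeed, the two summands are $w\{(1-b)x^2/4+o(1)\}$ and
$w\{bH_0(x)+o(1)\}$, and $b\to1$ if $\theta_0>0$.

{\it The lower bound.} Use the models in the proof of
Theorem~\ref{lower}(I), with $N=n$ and $d=p-k+1$. They satisfy C4 by
Hoeffding's lemma, since $|a_j|\le\sqrt2$ and $L\ge k+2$. Take
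$\gamma^2=\delta_0(1+\sqrt\zeta)/b$. Condition on values of the $V_i$ for which
$\big||\mathbf a|^2/n-1\big|\le n^{-1/4}$. This event has probability tending
to one, and all the following estimates are uniform on it.

In the coordinate (\ref{param}), the factor $e^{sz}$ is proportional to
$\exp[wx\{1+o(1)\}/\{2(1-\theta_0)\}]$. By (\ref{H}) and (\ref{expand}), the
densities of $x$ under $\beta_0$ and $\beta_s$ are proportional to
$e^{-w\{H_0(x)+o(1)\}}$ and $e^{-w\{H_1(x)+o(1)\}}$, locally uniformly. Both
densities are log-concave, so outside a compact interval they are dominated by
exponential tails. Laplace's method therefore gives
\begin{equation}\label{laplace}
\beta_0(x>x_*)=e^{-w\{H_*+o(1)\}},\qquad
\beta_s(x\le x_*)=e^{-w\{H_*+o(1)\}}.
\end{equation}
It also gives $\beta_s(x\notin\mathcal K)\le e^{-2wH_*}$ for large $n$, where
$\mathcal K$ is a fixed compact interval around $1$ at whose endpoints
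$H_1=3H_*$.

The prior $\Lambda_s$ depends on the $V_i$, so it must be replaced. Let
$\bar s=\gamma^2n/2$, and let $\bar\Lambda$ be $\Lambda_{\bar s}$ conditioned
on the event that the coordinate $x$ of $u$ lies in $\mathcal K$. This prior
does not depend on the data. On its support,
$\delta=\delta_0(1+\sqrt\zeta)(1+\zeta x)\ge\delta_0$ for large $n$, so the
models belong to $\mathcal G_k(\lambda)$. Since $s/\bar s\to1$, the prior
$\Lambda_s$ conditioned on the same event has density $e^{o(w)}$ with respect
to $\bar\Lambda$. If $\bar{\mathbb Q}$ is the mixture of $P_{\gamma,\eta}$ over
$\bar\Lambda$, it follows that
\[
\mathbb Q_1(\check q\ne k)\le
e^{o(w)}\,\bar{\mathbb Q}(\check q\ne k)+e^{-2wH_*}.
\]
By Lemma~\ref{KS}, $d\mathbb Q_1/d\mathbb Q_0$ increases with $\hat b$. The
Neyman--Pearson lemma shows that either
$\mathbb Q_0(\check q=k)\ge\beta_0(x>x_*)$ or
$\mathbb Q_1(\check q\ne k)\ge\beta_s(x\le x_*)$. With (\ref{laplace}), this
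yields
\[
\mathbb Q_0(\check q\ne k-1)+\bar{\mathbb Q}(\check q\ne k)
\ge e^{-w\{H_*+o(1)\}}.
\]
Integration over the $V_i$ proves the lower bound.

{\it The upper bound.} Take any sequence of laws in
$\bigcup_{j\le k}\mathcal G_j(\lambda)$, and fix a small $\epsilon>0$. Let
$K^\circ=\Phi^\top(J-R_U)\Phi$. We use (\ref{oracle}), Lemma~\ref{sampling}
with $r=cn\lambda$, and Bernstein's inequality for the entries of
$\hat\Sigma_U$. They show that, outside an event of probability at most
$Ce^{-cn\lambda}$, the matrix $R_U$ has rank $N=n-1-q$, and $K^\circ$ has
exactly $q$ nonzero eigenvalues, all at least $(1-\epsilon)\lambda$. This event
is negligible, because $w/(n\lambda)\asymp\lambda\nu/p\to0$. From now on we
condition on a value of $(\bU,\bY)$ outside it, with no ties in $\bY$.

As $W$ is normal, $R$ is a uniformly distributed projection of rank $\nu$
within the range of $R_U$. Write
\[
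K_n=K^\circ+\mathcal E-\frac q\nu\Phi^\top R\Phi,\qquad
\mathcal E=\Phi^\top\Big(R_U-\frac N\nu R\Big)\Phi .
\]
The last term of $K_n$ has norm $o(\lambda)$ by (\ref{nurho}). For a unit
vector $v$, let
\[
\psi(v)=|R_U\Phi v|^2\le\omega_1-v^\top K^\circ v .
\]
Then $|R\Phi v|^2=\psi(v)(1-\hat b_v)$, where
$\hat b_v\sim\mathrm{Beta}(d/2,\nu/2)$ and $d=p-q$. If $x_v$ is the coordinate
(\ref{param}) of $\hat b_v$, then
\begin{equation}\label{form}
v^\top\mathcal Ev=\psi(v)\frac{\hat b_v-b}{1-b}=\pi^2\psi(v)\,x_v\,\lambda .
\end{equation}

We next reduce to finitely many $v$. The integral form of $D$ gives
$D(z)\ge(z-b)^2/[2\{b(1-b)+|z-b|\}]$. By Lemma~\ref{beta}, the $L^r$ norm of
$(\hat b_v-b)/(1-b)$ is thus at most $C(\rho_n\sqrt r+r/\nu)$ for $r\ge2$. Take
$r=2wH_*$. Since $\lambda n/p=O(1)$, the norm is at most $C\lambda$. Let
$\phi_1,\dots,\phi_n$ be orthonormal eigenvectors of $\Phi^\top\Phi$, in
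decreasing order of the eigenvalues. Polarization and (\ref{omega}) bound the
$L^r$ norm of $\phi_j^\top\mathcal E\phi_l$ by $C\lambda/(jl)$. By Minkowski's
inequality,
\[
\Xi=\Big\{\sum_{j,l}(jl)^{1/2}(\phi_j^\top\mathcal E\phi_l)^2\Big\}^{1/2}
\]
has $L^r$ norm at most $C\lambda$. Hence, for some constant $C_0$, we have
$\Xi\le C_0\lambda$ outside an event of probability at most $e^{-2wH_*}$.

Define $|v|_*^2=\sum_jj^{-1/2}(\phi_j^\top v)^2$. For unit vectors $v$ and
$v'$, the Cauchy--Schwarz inequality gives
\[
|v^\top\mathcal Ev-v'^\top\mathcal Ev'|\le2\,\Xi\,|v-v'|_* .
\]
Because $j^{-1/2}\to0$, every set of unit vectors contains an
$\epsilon/(2C_0)$-net in the norm $|\cdot|_*$ whose size is bounded
independently of $n$. Choose such nets for the unit spheres of the kernel and
the range of $K^\circ$, and suppose that $\Xi\le C_0\lambda$ and $n$ is large.

If $\bar q>q$, the Courant--Fischer theorem provides a unit vector in the
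kernel of $K^\circ$ with $v^\top K_nv>t_n$. Some point of the first net then
has $v^\top\mathcal Ev\ge(x_*-2\epsilon)\lambda$. By (\ref{omega}) and
(\ref{form}), this implies
\[
x_v\ge x_*-3\epsilon .
\]
If $\bar q<q$, there is a unit vector in the range of $K^\circ$ with
$v^\top K_nv\le t_n$. Some point of the second net then has
$v^\top\mathcal Ev\le-(1-x_*-3\epsilon)\lambda$. At that point
$\pi^2\psi(v)\le1-\theta_0+2\epsilon$, so
\[
x_v\le-\frac{1-x_*-3\epsilon}{1-\theta_0+2\epsilon}.
\]
A union bound over the nets, Lemma~\ref{beta} and (\ref{expand}) give
\[
\limsup_{n\to\infty}\frac{\log P(\bar q\ne q)}w\le
-\min\Big\{H_0(x_*-3\epsilon),\
H_0\Big(-\frac{1-x_*-3\epsilon}{1-\theta_0+2\epsilon}\Big),\ 2H_*\Big\}.
\]
By (\ref{H}), the right side tends to $-H_*$ as $\epsilon\to0$. \hfill$\Box$

\bigskip
\leftline{\large\bf References}

\begin{description}
\item Cook, R. D. (1998). {\it Regression Graphics}. New York: Wiley.

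\item Cook, R. D. (2007). Fisher lecture: dimension reduction in regression.
{\it Statistical Science}, {\bf 22}, 1--26.

\item Diaconis, P. (1988). {\it Group Representations in Probability and
Statistics}. Hayward: Institute of Mathematical Statistics.

\item D\"umbgen, L. (1998). New goodness-of-fit tests and their application to
nonparametric confidence sets. {\it The Annals of Statistics}, {\bf 26},
288--314.

\item Fujikoshi, Y. and Sakurai, T. (2016). High-dimensional consistency of
rank estimation criteria in multivariate linear model. {\it Journal of
Multivariate Analysis}, {\bf 149}, 199--212.

\item Giri, N., Kiefer, J. and Stein, C. (1963). Minimax character of
Hotelling's $T^2$ test in the simplest case. {\it The Annals of Mathematical
Statistics}, {\bf 34}, 1524--1535.

\item Huang, D., Tian, S. and Lin, Q. (2023). On the structural dimension of
sliced inverse regression. arXiv:2305.04340.

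\item Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of
$T^2$-, $R^2$-, and other fully invariant tests for classical multivariate
normal problems. {\it The Annals of Mathematical Statistics}, {\bf 36},
747--770.

\item Li, K. C. (1991). Sliced inverse regression for dimension reduction.
{\it Journal of the American Statistical Association}, {\bf 86}, 316--327.

\item Lin, Q., Zhao, Z. and Liu, J. S. (2018a). On consistency and sparsity for
sliced inverse regression in high dimensions. {\it The Annals of Statistics},
{\bf 46}, 580--610.

\item Lin, Q., Zhao, Z. and Liu, J. S. (2018b). Global testing under sparse
alternatives for single index models. arXiv:1805.01820.

\item Luo, W. and Li, B. (2016). Combining eigenvalues and variation of
eigenvectors for order determination. {\it Biometrika}, {\bf 103}, 875--887.

\item Luo, W. and Li, B. (2021). On order determination by predictor
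augmentation. {\it Biometrika}, {\bf 108}, 557--574.

\item Mantel, N. (1967). The detection of disease clustering and a generalized
regression approach. {\it Cancer Research}, {\bf 27}, 209--220.

\item Nordhausen, K., Oja, H. and Tyler, D. E. (2022). Asymptotic and bootstrap
tests for subspace dimension. {\it Journal of Multivariate Analysis},
{\bf 188}, 104830.

\item Oliveira, R. I. (2013). The lower tail of random quadratic forms, with
applications to ordinary least squares and restricted eigenvalue properties.
arXiv:1312.2903.

\item \v{S}alaevski\u{\i}, O. V. (1971). Minimax character of Hotelling's $T^2$
test. I. In {\it Investigations in Classical Problems of Probability Theory and
Mathematical Statistics}. New York: Consultants Bureau.

\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random
matrices. {\it Foundations of Computational Mathematics}, {\bf 12}, 389--434.

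\item Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of
high-dimensional signal-to-noise ratios. {\it Bernoulli}, {\bf 24}, 3683--3710.

\item Zeng, Y. and Zhu, L. (2022). Order determination for spiked type models.
{\it Statistica Sinica}, {\bf 32}, 1633--1659.

\item Zheng, J. and Zhu, L. (2021). Determining the number of canonical
correlation pairs for high-dimensional vectors. {\it Annals of the Institute of
Statistical Mathematics}, {\bf 73}, 737--756.

\item Zhu, L. P., Wang, T., Zhu, L. X. and Ferr\'e, L. (2010). Sufficient
dimension reduction through discretization-expectation estimation.
{\it Biometrika}, {\bf 97}, 295--304.

\item Zhu, L. X., Miao, B. and Peng, H. (2006). On sliced inverse regression
with high-dimensional covariates. {\it Journal of the American Statistical
Association}, {\bf 101}, 630--643.

\item Zhu, X., Guo, X., Wang, T. and Zhu, L. (2020). Dimensionality
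determination: a thresholding double ridge ratio approach. {\it Computational
Statistics and Data Analysis}, {\bf 146}, 106910.

\item Zhu, X., Wang, T. and Zhu, L. (2016). Dimensionality determination: a
thresholding double ridge ratio criterion. arXiv:1608.04457.
\end{description}

\end{document}
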